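\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\amax}{\alpha_{\max}}

\title{Optimal Implicit Gradient Surgery for\\ Utility-Preserving Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utility-preserving unlearning decreases a forgetting loss while limiting the growth of a retaining loss. Gradient surgery does this by weighting the two gradients, and implicit gradient surgery predicts the weight so that one backpropagation per step is enough. Zhou et al.\ (2025) bound the average dual gap of their implicit method, EUPMU, by $\cO(T^{-1/3})$ after $T$ steps, provided that the step sizes have a bounded sum. We determine the optimal rate. We first give a weight rule whose average gap is $\cO(1/T)$ under the same hypotheses. It reads only the norm of the gradient that has already been computed, and it handles any fixed number of retaining losses. For step sizes below a constant threshold, the rate needs neither a bounded step-size sum nor Lipschitz losses, and the same run has utility and Pareto stationarity guarantees. We then show that no implicit method, even a randomized one, has a better rate. Finally, we prove that the rate of EUPMU itself, with the best constant dual step, is exactly $\Theta(T^{-1/2})$, and we give Pareto guarantees for it that do not need the dual step to vanish.
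\end{abstract}

\section{Introduction}

Machine unlearning modifies a trained model so that it forgets specified data. Updates that help forgetting often damage performance on the remaining data, and a fixed weighting of the two losses gives little control over this damage. Zhou et al.~\cite{zhou2025} therefore constrain the increase of the retaining loss at each step. The best direction under this constraint is a weighted sum of the two gradients, with a weight $\lambda_t^*$ that minimizes a quadratic dual objective $L_t$.

Computing $\lambda_t^*$ takes one backpropagation per loss. The EUPMU algorithm of~\cite{zhou2025} instead predicts a weight $\lambda_t$ from earlier steps and differentiates the weighted loss once. Its central guarantee~\cite[Theorem~3.4]{zhou2025} concerns smooth Lipschitz losses, with step sizes $\alpha_t$ and tolerances $\varepsilon_t$ that both have bounded sums. It states that
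\begin{equation}\label{eq:old}
\frac1T\sum_{t<T}\bigl(L_t(\lambda_t)-L_t(\lambda_t^*)\bigr)\le \cO(T^{-1/3}).
\end{equation}
Later work states the same rate~\cite[Theorem~III.4]{fan2026}, and we know of no better bound in this regime. Two questions remain. The first is whether the exponent $1/3$ is the real price of using one backpropagation. The second is whether the condition $\sum_t\alpha_t=\cO(1)$ is needed. This condition excludes the constant step sizes behind the Pareto rates of~\cite[Theorems~3.5 and~3.7]{zhou2025}, so those rates and~\eqref{eq:old} describe different runs.

We answer both questions. Our contributions are as follows.

1) We propose \emph{Level-set Implicit Surgery (LIS)}, which improves~\eqref{eq:old} to $\cO(1/T)$ under the same hypotheses. LIS uses one backpropagation per step, no extra forward pass and no stored gradient. Below a constant step-size threshold, its cumulative gap stays bounded without the Lipschitz assumption and without a bound on $\sum_t\alpha_t$. We also bound the relative gap at each iterate (Theorems~\ref{thm:main} and~\ref{thm:lis-pareto}).

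2) We prove a matching lower bound. With $\alpha_t=1/T$, every implicit method has expected gap $\Omega(1/T)$ at every step, so the rate is not an effect of initialization (Theorem~\ref{thm:lower}).

3) We analyze the unmodified EUPMU update. A constant dual step improves~\eqref{eq:old} to $\cO(T^{-1/2})$, and no constant dual step does better. Such a step also gives utility preservation, Pareto stationarity and last-iterate Pareto optimality (Theorems~\ref{thm:eupmu} and~\ref{thm:eupmu-pareto}).

\section{Background}

This section recalls the surgery problem and its implicit solution, and explains why standard tracking arguments fall short. Appendix~\ref{app:related} compares our results with related work.

\subsection{Utility-Preserving Unlearning}

Let $\ell_u$ be the unlearning loss and $\ell_r=(\ell_{r,1},\dots,\ell_{r,m})$ a vector of retaining losses. The setting of~\cite{zhou2025} is $m=1$. From the pre-trained model $\theta_0$ we take steps $\theta_{t+1}=\theta_t-\alpha_td_t$ for $t=0,\dots,T-1$. The step sizes $\alpha_t>0$ and tolerances $\varepsilon_t\in\mathbb R^m_+$ are given in advance. Explicit surgery chooses $d$ to maximize $\nabla\ell_u(\theta_t)\cdot d-\frac12\|d\|^2$ subject to $\nabla\ell_{r,j}(\theta_t)\cdot d\ge-\varepsilon_{t,j}$ for all $j$. Write $F_\lambda=\ell_u+\lambda\cdot\ell_r$. The Lagrangian of this problem is maximized at $d=\nabla F_\lambda(\theta_t)$, so the dual objective is the convex quadratic
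\[
L_t(\lambda)=\tfrac12\|\nabla F_\lambda(\theta_t)\|^2+\lambda\cdot\varepsilon_t .
\]
As in~\cite{zhou2025}, the weights are capped at some $D>0$. We set
\[
\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le D\},\qquad L_t^*=\min_\Lambda L_t=L_t(\lambda_t^*),\qquad g_t=L_t-L_t^* .
\]

\subsection{Implicit Gradient Surgery}

\begin{define}\label{def:implicit}
An \textbf{implicit method} chooses $\lambda_t\in\Lambda$ and sets $d_t=\nabla F_{\lambda_t}(\theta_t)$. The choice may be random. It may depend on the values of all losses at $\theta_0,\dots,\theta_t$ and on their gradients at $\theta_0,\dots,\theta_{t-1}$. The \textbf{cumulative gap} is $R_T=\sum_{t<T}g_t(\lambda_t)$.
\end{define}

Expanding $L_t$ around $\lambda_t^*$ gives $\|d_t-\nabla F_{\lambda_t^*}(\theta_t)\|^2\le2g_t(\lambda_t)$, so the gap controls the error in the direction. Also, $d_t/(1+\|\lambda_t\|_1)$ is a convex combination of the gradients of the losses. Hence $\|d_t\|$ bounds the usual measure of Pareto stationarity, which is the least norm of such a combination.

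For $m=1$, EUPMU with dual step $\beta$ starts from $\lambda_0=0$ and uses
\begin{equation}\label{eq:eupmu}
\lambda_{t+1}=\Pi_{[0,D]}(\lambda_t-\beta\delta_t),\qquad
\delta_t=\frac{\ell_r(\theta_t)-\ell_r(\theta_{t+1})}{\alpha_t}+\varepsilon_t,
\end{equation}
where $\Pi$ denotes projection.

\begin{remark}
The comparator has to respect the cap. If $\ell_u(x)=-x$, $\ell_r(x)=x/(2D)$ and $\varepsilon_t=0$, then $L_t\ge1/8$ on $[0,D]$ while $L_t(2D)=0$. The proof of~\eqref{eq:old} also works on $[0,D]$, and we read that bound accordingly.
\end{remark}

\noindent\textbf{Why is the weight hard to track?}
For $m=1$ the curvature of $L_t$ is $\|\nabla\ell_r(\theta_t)\|^2$. It has no positive lower bound, and it is small near a well-trained model. Thus $\lambda_t^*$ can jump even when $L_t$ barely changes. A constant dual step that is stable at high curvature is too slow at low curvature.

\section{Optimal Implicit Gradient Surgery}

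We first identify the feedback that LIS uses, then describe the method, and finally state the guarantees. All losses are $G$-smooth throughout. We write
\[
H=(1+D)G,\qquad N=\tbinom{m+2}{2},\qquad \amax=\max_{t<T}\alpha_t,\qquad V_T=\sum_{t<T-1}\|\varepsilon_{t+1}-\varepsilon_t\|_\infty .
\]
When the losses are also $L$-Lipschitz, we put $M=(1+D)L$.

\subsection{Dual Values from Gradient Norms}

Once $d_t$ is known, so is
\[
y_t=\tfrac12\|d_t\|^2+\lambda_t\cdot\varepsilon_t=L_t(\lambda_t).
\]
Each step therefore reveals one exact value of the dual objective. A quadratic in $m$ variables is determined by $N$ well-placed values, and $N=3$ when $m=1$. The difficulty is that every sampled weight is also used for an update and is charged its gap. Widely spaced samples are expensive, while closely spaced samples are dominated by the drift of $L_t$.

\subsection{Level-Set Implicit Surgery}

LIS spaces its samples according to a sublevel set whose height is a fixed multiple of the drift. It runs in epochs of $N$ steps. In epoch $k$ it holds a convex quadratic model $q_k$ and a height $\mu_k>0$, and it does three things.

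First, it inscribes a large simplex in the set of weights that are $\mu_k$-optimal for $q_k$. Second, it moves this simplex toward a fixed anchor $p\in\Lambda$. Third, it uses the $N$ vertices and edge midpoints as the weights of the epoch, and fits $q_{k+1}$ to the observed values. Algorithm~\ref{alg:lis} in Appendix~\ref{app:alg} gives the details.

The anchor makes $F_p$ decrease up to small errors, which is how we remove the bound on $\sum_t\alpha_t$. For $m=1$ the natural choice is $p=D$, so that LIS errs on the side of retention. The height is set from a global gradient bound (Option~I) or from the observed values (Option~II). Both options take as input a number $U>0$ with $U\ge\max_\Lambda L_0$.

\subsection{Theoretical Analysis}

Our main result bounds the cumulative gap of LIS. Let
\[
\Delta=F_p(\theta_0)-\inf F_p+\sum_{t<T}\alpha_t\,p\cdot\varepsilon_t .
\]

\begin{theorem}[Optimal Approximation of $\lambda^*$]\label{thm:main}
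There are absolute constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Suppose the losses are $L$-Lipschitz. For arbitrary step sizes, LIS with Option~I and $U=M^2+D\|\varepsilon_0\|_\infty$ satisfies
\[
R_T\le Cm^4\Bigl(U+UH\sum_{t<T}\alpha_t+DV_T\Bigr).
\]
\item[(b)] Suppose $\amax\le c/(m^4H)$. Without any Lipschitz assumption, LIS with Option~II satisfies
\[
R_T\le\bar R:=Cm^4\,(U+H\Delta+DV_T).
\]
\item[(c)] In the setting of (b), if $\varepsilon_t$ is constant, then for every $t<T$,
\[
g_t(\lambda_t)\le C\bigl(m^4H\amax\,L_t^*+2^{-\lfloor t/N\rfloor}U\bigr).
\]
\end{enumerate}
\end{theorem}

Since $V_T\le2\sum_t\|\varepsilon_t\|_\infty$, part (a) gives $R_T/T=\cO(1/T)$ under the hypotheses of~\eqref{eq:old}. Part (b) gives this rate uniformly over all schedules below the threshold. It only needs the losses to be bounded below, and $V_T$ and the total utility budget $\sum_t\alpha_t\varepsilon_t$ to be bounded. Part (c) shows that, after a geometric transient, the gap is small relative to the optimal dual value. The guarantee therefore does not come merely from the gradients becoming small.

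We next show that the same run makes progress on the losses.

\begin{theorem}[Pareto Stationarity and Utility]\label{thm:lis-pareto}
In the setting of Theorem~\ref{thm:main}(b), for every $t\le T$,
\begin{equation}\label{eq:lis-energy}
F_p(\theta_t)+\frac12\sum_{i<t}\alpha_i\|d_i\|^2\le F_p(\theta_0)+\sum_{i<t}\alpha_i\,p\cdot\varepsilon_i+\amax\bar R .
\end{equation}
In particular, if $\alpha_t\equiv\alpha$, then $\min_{t<T}\|d_t\|^2\le2(\Delta+\alpha\bar R)/(\alpha T)$. If $m=1$ and $p=D$, then
\[
\ell_r(\theta_t)-\ell_r(\theta_0)\le\sum_{i<t}\alpha_i\varepsilon_i+\frac{\ell_u(\theta_0)-\ell_u(\theta_t)+\amax\bar R}{D}.
\]
\end{theorem}

Thus one constant step size gives both an $\cO(1/T)$ average gap and $\cO(T^{-1/2})$ Pareto stationarity. The next theorem shows that the tracking rate cannot be improved. Call a problem \emph{normalized} if $m=D=1$, $\varepsilon_t=0$, $\alpha_t=1/T$, and both losses are $1$-smooth and $2$-Lipschitz. Normalized problems satisfy the hypotheses of~\eqref{eq:old}.

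\begin{theorem}[Lower Bound]\label{thm:lower}
For every $T\ge1$ there is a distribution over normalized problems on $\mathbb R^2$ such that every implicit method satisfies, for all $t<T$,
\[
L_t^*\le1\qquad\text{and}\qquad \mathbb E\,g_t(\lambda_t)\ge\frac1{2500\,T}.
\]
\end{theorem}

Hence the order $1/T$ in Theorem~\ref{thm:main}(a) is optimal, even if any initial segment of the run is discarded. The linear dependence on $\amax$ in part (c) is optimal too. We now ask how close the original update comes to this limit.

\begin{theorem}[Exact Rate of EUPMU]\label{thm:eupmu}
Let $m=1$ and use the update~\eqref{eq:eupmu}.
\begin{enumerate}
\item[(a)] If the losses are $L$-Lipschitz and $0<\beta\le1/L^2$, then
\[
R_T\le\frac{L^2}2+\lceil\sqrt T\rceil\Bigl(\frac{D^2}{2\beta}+5HM^2\sum_{t<T}\alpha_t+5DV_T\Bigr).
\]
\item[(b)] There is an absolute constant $T_0$ such that, for every $T\ge T_0$ and every $\beta\ge0$, some normalized problem has $R_T\ge\sqrt T/23040$.
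\end{enumerate}
\end{theorem}

Retuning the constant dual step therefore improves the exponent from $1/3$ to $1/2$, and no further. The Pareto theorems of~\cite{zhou2025} do not cover such a step, because they assume dual steps with $\sum_t(t+1)\beta_t=\cO(1)$. Our last result removes this assumption.

\begin{theorem}[Pareto Guarantees for EUPMU]\label{thm:eupmu-pareto}
Let $m=1$, let $\ell_r$ be $L$-Lipschitz, and put $\Delta_u=\ell_u(\theta_0)-\inf\ell_u$. Use the update~\eqref{eq:eupmu} with $\alpha_t\equiv\alpha$, $\beta>0$ and $\alpha H+\beta L^2\le1$.
\begin{enumerate}
\item[(a)] We have $\min_{t<T}\|d_t\|^2\le2\Delta_u/(\alpha T)$, and for every $t\le T$,
\[
\ell_r(\theta_t)-\ell_r(\theta_0)\le\alpha\sum_{i<t}\varepsilon_i+\frac{\Delta_u}D+\frac{\alpha D}\beta .
\]
\item[(b)] Suppose both losses are convex. Let $\mathcal B$ be the closed ball of any radius $r$ around $\theta_0$, and let
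\[
\eta=\frac{r^2}{2\alpha T}+\frac{D\alpha}T\sum_{t<T}(t+1)\varepsilon_t .
\]
Every $\theta\in\mathcal B$ with $\ell_r(\theta)\le\ell_r(\theta_T)$ satisfies $\ell_u(\theta_T)-\ell_u(\theta)\le\eta$. Moreover, $F_\lambda(\theta_T)-\min_{\mathcal B}F_\lambda\le\eta$ for some $\lambda\in[0,D]$.
\end{enumerate}
\end{theorem}

Part (b) concerns the last iterate, and it assumes neither bounded losses nor bounded iterates. It gives the rate $\cO(1/T)$ when $\sum_t(t+1)\varepsilon_t=\cO(1)$. This condition on the tolerances is stronger than the one in~\cite[Theorem~3.5]{zhou2025}, so the two convex results are complementary. All proofs are in Appendix~\ref{app:proofs}.

\section{Conclusion}

With one backpropagation per step, the optimal average dual gap of implicit gradient surgery is $\Theta(1/T)$. LIS attains it by fitting the dual objective to gradient norms sampled near its minimizer. The original update attains exactly $\Theta(T^{-1/2})$ with its best constant dual step. For LIS, optimal tracking, utility preservation and Pareto stationarity hold along a single run.

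\appendix

\section{Related Work}\label{app:related}

\paragraph{Utility-preserving unlearning.}
The constrained formulation, the dual objective, the update~\eqref{eq:eupmu} and the gap criterion come from Zhou et al.~\cite{zhou2025}, the closest earlier work. Fan et al.~\cite{fan2026} apply this framework to flow models. The explicit direction has the same form as in dynamic barrier descent~\cite{gong2021,cao2025}, which computes both gradients at every step.

\paragraph{Multi-objective optimization.}
Updating weights from loss differences is the idea behind FAMO~\cite{liu2023}. Zhang et al.~\cite{zhang2025} analyze a related one-backpropagation method under generalized smoothness. They need $\cO(\epsilon^{-2})$ steps for an average direction error of $\epsilon$, and $\cO(\epsilon^{-11})$ steps for this error at every iterate. Chayti et al.~\cite{chayti2026} obtain per-iterate tracking in general norms, using all task gradients. They also observe that a converging fixed weighting has a small average gap. In our notation, that argument gives $R_T=\cO(1/\alpha)$ when $\varepsilon_t=0$, which says nothing at $\alpha=1/T$. The bounds of Theorem~\ref{thm:main} have no factor $1/\alpha$.

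\paragraph{Dynamic regret.}
The proof of~\eqref{eq:old} invokes a general bound of order $V^{1/3}T^{2/3}$ for losses of total variation $V$; see~\cite{besbes2015,jadbabaie2015}. This order is optimal with noisy gradients~\cite{besbes2015}. LIS does better because its feedback is exact and its drift can be bounded in advance. Bounds in terms of the path length of the minimizers~\cite{yang2016} do not give our result, since that length has order $T$ in the construction for Theorem~\ref{thm:lower}. Our proof of Theorem~\ref{thm:eupmu}(a) combines the blocking argument of~\cite{besbes2015} with the standard inequality for projected gradient steps.

\paragraph{Other ideas we use.}
Quadratic models on well-placed samples are classical in derivative-free optimization~\cite{conn2009}, and they have been applied to drifting objectives~\cite{yao2026}. Restricting exploration to a near-optimal region is a known principle in bandit convex optimization~\cite{agarwal2013}. Our simplex is a barycentric spanner in the sense of~\cite{awerbuch2008}. The proof of Theorem~\ref{thm:eupmu-pareto} reads a multiplier update as descent on a penalty function. Ramirez and Lacoste-Julien~\cite{ramirez2025} prove an equivalence of this kind for optimistic dual ascent.

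\section{Algorithmic Details}\label{app:alg}

Let $n=\lceil T/N\rceil$, and let $I_k=\{kN,\dots,(k+1)N-1\}$ be epoch $k$. To complete the last epoch, set $\alpha_t=0$ and $\varepsilon_t=\varepsilon_{T-1}$ for $t\ge T$. Put $\kappa=10^8(m+1)^2$ and
\[
a_k=H\sum_{t\in I_k}\alpha_t,\qquad e_k=D\sum_{t\in I_k}\|\varepsilon_{t+1}-\varepsilon_t\|_\infty,\qquad
\bar a_k=\sum_{j\ge k}2^{k-j}a_j,\qquad \bar e_k=\sum_{j\ge k}2^{k-j}e_j .
\]
These numbers depend only on the schedules. They satisfy
\begin{equation}\label{eq:envelope}
a_k\le\bar a_k,\qquad\bar a_{k+1}\le2\bar a_k,\qquad\bar a_0\le\sum_ka_k,\qquad\sum_k\bar a_k\le2\sum_ka_k,
\end{equation}
and the same relations hold for $e$. Note that $\sum_ke_k=DV_T$.

\begin{algorithm}[ht]
\caption{Level-set Implicit Surgery (LIS)}\label{alg:lis}
\textbf{Input}: $\theta_0$, schedules $\{\alpha_t,\varepsilon_t\}$, constants $G,D$, anchor $p\in\Lambda$, and $U>0$ with $U\ge\max_\Lambda L_0$
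\begin{algorithmic}[1]
\STATE Set $q_0\equiv0$ and $\mu_0=8U+\kappa(3\bar a_0U+\bar e_0)$.
\FOR{$k=0,\dots,n-1$}
\STATE Pick $\hat w\in\arg\min_\Lambda q_k$. Let $\hat g=q_k-q_k(\hat w)$ and $P=\{\lambda\in\Lambda:\hat g(\lambda)\le\mu_k\}$.
\STATE Pick affinely independent $v_0,\dots,v_m\in P$ with respect to which all points of $P$ have barycentric coordinates in $[-2,2]$.
\STATE Let $\tau$ be the largest number in $[0,\frac12]$ with $\hat g((1-\tau)\hat w+\tau p)\le9\mu_k$. Set $w_i=(1-\tau)v_i+\tau p$.
\STATE Let $(\lambda_t)_{t\in I_k}$ list the $N$ points $(w_i+w_j)/2$, $0\le i\le j\le m$.
\FOR{$t\in I_k$}
\STATE $d_t=\nabla F_{\lambda_t}(\theta_t)$, \quad $\theta_{t+1}=\theta_t-\alpha_td_t$, \quad $y_t=\frac12\|d_t\|^2+\lambda_t\cdot\varepsilon_t$.
\ENDFOR
\STATE Let $q_{k+1}$ minimize $\max_{t\in I_k}|q(\lambda_t)-y_t|$ over convex polynomials $q$ of degree at most two.
\STATE Set $Z_k=U$ (Option I) or $Z_k=y_{kN}+17\mu_k$ (Option II).
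\STATE Set $\mu_{k+1}=\kappa(3\bar a_kZ_k+\bar e_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every step is well defined. Since $\mu_k>0$, the set $P$ is a convex body with nonempty interior, and $\tau>0$. By Cramer's rule, a simplex of maximum volume in $P$ gives coordinates in $[-1,1]$. The slack in line~4 allows the swapping procedure of~\cite{awerbuch2008} to be used instead. For $m=1$, one takes the endpoints of the interval $P$. Line~10 is a semidefinite program. Its minimum is attained, because the values at the $N$ points determine a quadratic and the convex quadratics form a closed cone. These computations involve $\cO(m^2)$ variables and do not touch the model.

\section{Proofs}\label{app:proofs}

\subsection{Assumptions and Basic Facts}

A function is $G$-smooth if its gradient is $G$-Lipschitz. Each $F_\lambda$ with $\lambda\in\Lambda$ is then $H$-smooth. If the losses are $L$-Lipschitz, then $\|\nabla F_\lambda\|\le M$ and $\|\nabla F_\lambda(\theta_{t+1})-\nabla F_\lambda(\theta_t)\|\le H\alpha_tM$. In that case
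\begin{equation}\label{eq:lipdrift}
\max_\Lambda|L_{t+1}-L_t|\le\nu_t:=HM^2\alpha_t+D\|\varepsilon_{t+1}-\varepsilon_t\|_\infty .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

We show by induction that the model is accurate on a sublevel set of the dual objective. This bounds each gap by a multiple of $\mu_k$, and it then remains to sum the heights. Let $S_k=\{\lambda\in\Lambda:g_{kN}(\lambda)\le17\mu_k\}$, and consider the statements
\begin{align*}
(\mathrm A_k)\quad&|q_k-L_{kN}|\le\mu_k/8\text{ on }S_k;\\
(\mathrm B_k)\quad&|L_t-L_{kN}|\le\mu_{k+1}/\kappa\text{ on }S_k\text{ for }kN\le t\le(k+1)N,\quad\text{and}\quad\mu_{k+1}\le3\mu_k .
\end{align*}
The first lemma explains why accuracy on $S_k$ is enough.

\begin{lemma}\label{lem:local}
Let $f,\tilde f$ be continuous convex functions on $\Lambda$, let $\mu>0$, and let $S=\{f-\min f\le17\mu\}$. Suppose $|\tilde f-f|\le\mu/8$ on $S$. Then $\{\tilde f-\min\tilde f\le16\mu\}\subset S$ and $|\min\tilde f-\min f|\le\mu/8$. Consequently, $f-\min f$ and $\tilde f-\min\tilde f$ differ by at most $\mu/4$ on $S$.
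\end{lemma}
\begin{proof}
Let $\lambda^*$ minimize $f$, and let $\lambda\in\Lambda\setminus S$. Some $\lambda'$ on the segment from $\lambda^*$ to $\lambda$ has $f(\lambda')-f(\lambda^*)=17\mu$. Then $\tilde f(\lambda')-\tilde f(\lambda^*)\ge17\mu-\mu/4>16\mu$. Convexity along the segment gives $\tilde f(\lambda)\ge\tilde f(\lambda')>\min\tilde f+16\mu$. This proves the inclusion. Both minima are therefore attained in $S$, and the other claims follow.
\end{proof}

In the next two lemmas we fix $k$, write $s=kN$ and $\mu=\mu_k$, and use the notation of Algorithm~\ref{alg:lis}. We also put $z=(1-\tau)\hat w+\tau p$.

\begin{lemma}\label{lem:epoch}
If $(\mathrm A_k)$ holds, then $P$, $z$ and all $\lambda_t$ with $t\in I_k$ lie in $S_k$. If $(\mathrm B_k)$ also holds, then for $s\le t\le s+N$,
\begin{equation}\label{eq:compare}
|L_t^*-L_s^*|\le\mu/8,\qquad\{g_t\le16\mu\}\subset S_k,\qquad|g_t-\hat g|\le\mu/2\text{ on }S_k,
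\end{equation}
and for $t\in I_k$,
\begin{equation}\label{eq:played}
g_t(\lambda_t)\le17\mu,\qquad\nabla L_t(\lambda_t)\cdot(p-\lambda_t)\ge-2\mu .
\end{equation}
\end{lemma}
\begin{proof}
Since $P$ is convex, each weight of the epoch can be written as
\[
\lambda_t=(1-\tau)v+\tau p=z+(1-\tau)(v-\hat w)\qquad\text{with }v\in P .
\]
Write $\hat g(\lambda)=A(\lambda)+\|B(\lambda-\hat w)\|^2$, where $A(\lambda)=\nabla q_k(\hat w)\cdot(\lambda-\hat w)$ and $B^\top B=\frac12\nabla^2q_k$. The optimality of $\hat w$ gives $A\ge0$ on $\Lambda$. Hence $\hat g=\|\Psi\|^2$ on $\Lambda$, where $\Psi(\lambda)=(\sqrt{A(\lambda)},B(\lambda-\hat w))$. Because $A(\lambda_t)=A(z)+(1-\tau)A(v)$,
\[
\|\Psi(\lambda_t)-\Psi(z)\|^2\le(1-\tau)A(v)+(1-\tau)^2\|B(v-\hat w)\|^2\le\hat g(v)\le\mu .
\]
We have $\hat g(z)\le9\mu$, with equality if $\tau<\frac12$. The triangle inequality gives
\begin{equation}\label{eq:shell}
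\hat g(\lambda_t)\le16\mu,\qquad\text{and}\qquad\hat g(\lambda_t)\ge4\mu\ \text{ if }\tau<\tfrac12 .
\end{equation}
Lemma~\ref{lem:local} with $(f,\tilde f)=(L_s,q_k)$ now proves the first claim.

Under $(\mathrm B_k)$ we have $\mu_{k+1}/\kappa\le\mu/8$, so Lemma~\ref{lem:local} also applies to $(L_s,L_t)$. The two applications together give~\eqref{eq:compare}. With~\eqref{eq:shell}, this yields $g_t(\lambda_t)\le17\mu$.

Finally, $p-\lambda_t=\frac{1-\tau}\tau(\lambda_t-v)$, so convexity gives
\[
\nabla L_t(\lambda_t)\cdot(p-\lambda_t)\ge\frac{1-\tau}\tau\bigl(g_t(\lambda_t)-g_t(v)\bigr).
\]
Here $g_t(v)\le\frac32\mu$. If $\tau<\frac12$, then $g_t(\lambda_t)\ge\frac72\mu$ and the right side is positive. If $\tau=\frac12$, the right side is at least $-\frac32\mu$.
\end{proof}

\begin{lemma}\label{lem:refit}
$(\mathrm A_k)$ and $(\mathrm B_k)$ imply $(\mathrm A_{k+1})$.
\end{lemma}
\begin{proof}
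Put $s'=s+N$ and $\lambda^*=\lambda^*_{s'}$. Let $b(\cdot)$ and $b'(\cdot)$ be the barycentric coordinates with respect to $(v_i)$ and $(w_i)$. We first bound $b'$ on $S_{k+1}$.

By~\eqref{eq:compare}, $\{g_{s'}\le\mu/2\}\subset P$. Suppose $\lambda\in\Lambda$ and $g_{s'}(\lambda)\le x\mu$ with $x\ge\frac12$. By convexity, both $\lambda^*$ and $\lambda^*+(\lambda-\lambda^*)/(2x)$ lie in $P$. Since $b$ is affine and $\|b\|_\infty\le2$ on $P$, we get
\[
\|b(\lambda)-b(\lambda^*)\|_\infty\le8x .
\]
This applies to $z$ with $x=9.5$, by~\eqref{eq:compare}. It applies to every $\lambda\in S_{k+1}$ with $x=51$, because $\mu_{k+1}\le3\mu$. The map $v\mapsto z+(1-\tau)(v-\hat w)$ sends $v_i$ to $w_i$. Therefore, for $\lambda\in S_{k+1}$,
\[
b'(\lambda)=b(\hat w)+\frac{b(\lambda)-b(z)}{1-\tau},\qquad\|b'(\lambda)\|_\infty\le2+2(408+76)\le10^3 .
\]

Let $\nu=\mu_{k+1}/\kappa$. For $t\in I_k$ we have $y_t=L_t(\lambda_t)$ and $\lambda_t\in S_k$, so $(\mathrm B_k)$ gives $|y_t-L_{s'}(\lambda_t)|\le2\nu$. The function $L_{s'}$ is a candidate in line~10, so $q_{k+1}$ has residual at most $2\nu$. Hence $E=q_{k+1}-L_{s'}$ satisfies $|E|\le4\nu$ at all $N$ sampled points.

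Since $\sum_ib'_i=1$, we can write $E=\sum_{i,j}Q_{ij}b'_ib'_j$ with $Q$ symmetric. Evaluating at the vertices and midpoints gives
\[
Q_{ij}=2E\Bigl(\frac{w_i+w_j}2\Bigr)-\frac{E(w_i)+E(w_j)}2,
\]
so $|Q_{ij}|\le12\nu$. On $S_{k+1}$ we conclude that $|E|\le12\nu\cdot10^6(m+1)^2=0.12\,\mu_{k+1}\le\mu_{k+1}/8$.
\end{proof}

The statement $(\mathrm A_0)$ holds because $0\le L_0\le U\le\mu_0/8$. Once $(\mathrm B_k)$ is verified at each stage of the induction, \eqref{eq:played} gives
\begin{equation}\label{eq:RW}
R_T\le17NW,\qquad\text{where }W=\sum_{k<n}\mu_k .
\end{equation}
We use below that $\kappa N$ is at most an absolute constant times $m^4$.

\begin{proof}[Proof of part (a)]
By~\eqref{eq:lipdrift}, the drift within epoch $k$ is at most $a_kU+e_k\le\mu_{k+1}/\kappa$ on all of $\Lambda$. Also $\mu_1\le\mu_0$, and $\mu_{k+1}\le2\mu_k$ for $k\ge1$ by~\eqref{eq:envelope}. So $(\mathrm B_k)$ holds for all $k<n$. Again by~\eqref{eq:envelope},
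\[
W\le8U+9\kappa UH\sum_{t<T}\alpha_t+3\kappa DV_T,
\]
and~\eqref{eq:RW} finishes the proof.
\end{proof}

For Option~II, put $\gamma=2\kappa NH\amax$ and $\omega_k=L^*_{kN}$. We choose $c$ so that $\gamma\le1/500$. Note that $\kappa a_k\le\kappa\bar a_k\le\gamma$. The next lemma replaces the Lipschitz assumption. It shows that the drift near the minimizer is proportional to the dual value itself.

\begin{lemma}\label{lem:relative}
With Option~II and $\gamma\le1/500$, the statements $(\mathrm A_k)$ and $(\mathrm B_k)$ hold for all $k<n$, and
\begin{equation}\label{eq:rec}
\mu_{k+1}\le\kappa(3\bar a_k\omega_k+\bar e_k)+102\gamma\mu_k .
\end{equation}
\end{lemma}
\begin{proof}
Assume the claims for all earlier epochs, and put $s=kN$. Then $(\mathrm A_k)$ holds, by Lemma~\ref{lem:refit} if $k\ge1$. By Lemma~\ref{lem:epoch}, the weights of the epoch lie in $S_k$. In particular $\omega_k\le y_s\le\omega_k+17\mu_k$, so
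\[
\omega_k+17\mu_k\le Z_k\le\omega_k+34\mu_k .
\]
The upper bound gives~\eqref{eq:rec}. The lower bound gives $L_s\le Z_k$ on $S_k$. Hence $\|\nabla F_\lambda(\theta_s)\|\le\zeta:=\sqrt{2Z_k}$ for $\lambda\in S_k$.

Let $X=\max_{t\in I_k}\|d_t\|$. For $s\le t\le s+N$ and $\lambda\in\Lambda$, smoothness gives $\|\nabla F_\lambda(\theta_t)-\nabla F_\lambda(\theta_s)\|\le a_kX$. Taking $\lambda=\lambda_t$ for $t\in I_k$ shows that $X\le\zeta+a_kX$. As $a_k\le1/10$, we get $X\le10\zeta/9$. Thus, on $S_k$,
\[
|L_t-L_s|\le a_kX\bigl(\zeta+\tfrac12a_kX\bigr)+e_k\le3a_kZ_k+e_k\le\mu_{k+1}/\kappa .
\]

It remains to bound $\mu_{k+1}$. If $k\ge1$, then~\eqref{eq:compare} for epoch $k-1$ gives $\omega_k\le\omega_{k-1}+\mu_{k-1}/8\le Z_{k-1}$. By~\eqref{eq:envelope}, the first term on the right of~\eqref{eq:rec} is then at most $2\mu_k$. If $k=0$, that term is at most $\mu_0$, because $\omega_0\le U$. In both cases $\mu_{k+1}\le3\mu_k$.
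\end{proof}

\begin{proof}[Proof of part (b)]
We may assume $\Delta<\infty$. The $j$th coordinate of $\nabla L_t(\lambda_t)$ is $\nabla\ell_{r,j}(\theta_t)\cdot d_t+\varepsilon_{t,j}$. For $t\in I_k$, \eqref{eq:played} therefore gives
\[
\nabla F_p(\theta_t)\cdot d_t=\|d_t\|^2+\bigl(\nabla L_t(\lambda_t)-\varepsilon_t\bigr)\cdot(p-\lambda_t)\ge\|d_t\|^2+\lambda_t\cdot\varepsilon_t-p\cdot\varepsilon_t-2\mu_k .
\]
Since $F_p$ is $H$-smooth and $\alpha_tH\le1$,
\begin{equation}\label{eq:descent}
F_p(\theta_{t+1})\le F_p(\theta_t)-\alpha_tL_t(\lambda_t)+\alpha_t\,p\cdot\varepsilon_t+2\alpha_t\mu_k .
\end{equation}
By~\eqref{eq:compare}, $\omega_k\le L_t(\lambda_t)+\mu_k/8$. Summing~\eqref{eq:descent} over $t$ and multiplying by $H$ gives
\[
\sum_{k<n}a_k\omega_k\le H\Delta+\frac{17}8\sum_{k<n}a_k\mu_k\le H\Delta+\frac{17\gamma}{8\kappa}W .
\]
Next we pass from $a_k$ to $\bar a_k$. For $k\le j$, \eqref{eq:compare} gives $\omega_k\le\omega_j+\frac18\sum_{k\le i<j}\mu_i$. With all indices below $n$,
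\begin{align*}
\sum_k\bar a_k\omega_k=\sum_ja_j\sum_{k\le j}2^{k-j}\omega_k
&\le2\sum_ja_j\omega_j+\frac18\sum_i\mu_i\sum_{j>i}a_j\sum_{k\le i}2^{k-j}\\
&\le2\sum_ja_j\omega_j+\frac14\sum_i\bar a_i\mu_i
\le2H\Delta+\frac{9\gamma}{2\kappa}W .
\end{align*}
Now sum~\eqref{eq:rec} over $k$ and use $\mu_0\le9U+\kappa DV_T$. This yields
\[
W\le9U+6\kappa H\Delta+3\kappa DV_T+116\gamma W .
\]
Since $116\gamma\le\frac12$, we obtain $W\le18U+12\kappa H\Delta+6\kappa DV_T$. For a large enough absolute constant $C$, this gives $R_T\le17NW\le\bar R$.
\end{proof}

\begin{proof}[Proof of part (c)]
Here $\bar e_k=0$, so~\eqref{eq:rec} gives $\mu_{k+1}\le3\gamma\omega_k+102\gamma\mu_k$. Using $\omega_{k+1}\ge\omega_k-\mu_k/8$, we get
\[
\mu_{k+1}-6\gamma\omega_{k+1}\le103\gamma\mu_k-3\gamma\omega_k\le\tfrac12(\mu_k-6\gamma\omega_k).
\]
Hence $\mu_k\le6\gamma\omega_k+9U2^{-k}$. For $t\in I_k$ we have $\omega_k\le L_t^*+\mu_k/8$, and so $\mu_k\le7\gamma L_t^*+10U2^{-k}$. The claim follows from~\eqref{eq:played}.
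\end{proof}

\subsection{Proof of Theorem~\ref{thm:lis-pareto}}

\begin{proof}
Sum~\eqref{eq:descent} over the first $t$ steps, and use $L_i(\lambda_i)\ge\frac12\|d_i\|^2$. The error terms add up to at most $2\amax NW\le\amax\bar R$. This proves~\eqref{eq:lis-energy}. Taking $t=T$ gives the stationarity bound. For the utility bound, substitute $F_D=\ell_u+D\ell_r$, drop the sum on the left and divide by $D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Both of our lower bounds use a family in which $L_t$ has low curvature. For $0<\sigma\le1/100$ and a function $\varphi:\mathbb R\to\mathbb R$, let $\theta=(x,x')$, $\theta_0=0$ and
\begin{equation}\label{eq:family}
\ell_u(\theta)=-x-\sqrt\sigma\,x',\qquad\ell_r(\theta)=\varphi(x)+2\sqrt\sigma\,x' .
\end{equation}
Write $\alpha=1/T$ and $f_t=\varphi'(x_t)$. Then
\[
x_{t+1}=x_t+\alpha(1-\lambda_tf_t),\qquad L_t(\lambda)=\tfrac12(1-\lambda f_t)^2+2\sigma(\lambda-\tfrac12)^2 .
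\]
In particular $L_t^*\le L_t(0)\le1$. Whenever $|f_t|\le\sigma$, we have
\begin{equation}\label{eq:family-gap}
\lambda_t^*=\frac{f_t+2\sigma}{f_t^2+4\sigma}\in(0,1),\qquad g_t(\lambda)\ge2\sigma(\lambda-\lambda_t^*)^2 .
\end{equation}
So the cap is inactive in this family.

\begin{proof}
Let $\chi:\mathbb R\to[0,1]$ equal $1$ on $[-\frac14,\frac14]$ and vanish outside $[-\frac12,\frac12]$, with $|\chi'|\le8$ and with $\chi'$ being $64$-Lipschitz. A piecewise quadratic function has these properties. Take $\sigma=\alpha/100$ and independent uniform phases $\xi_0,\dots,\xi_{T-1}\in[0,2\pi)$, and set
\[
\varphi(x)=\sigma\alpha\sum_{t<T}\chi(x/\alpha-t)\sin(x/\alpha+\xi_t).
\]
The supports of the summands have disjoint interiors. Hence $|\varphi'|\le9\sigma$, and $\varphi'$ is Lipschitz with constant $(64+16+1)\sigma/\alpha\le1$. The problem~\eqref{eq:family} is therefore normalized.

We claim that $|x_t-t\alpha|\le t\alpha\sigma$ for all $t<T$. If this holds at $t$, then $|x_t-t\alpha|\le\sigma\le\alpha/4$. With $\vartheta_t=x_t/\alpha+\xi_t$, it follows that
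\[
\varphi(x_t)=\sigma\alpha\sin\vartheta_t,\qquad f_t=\sigma\cos\vartheta_t .
\]
So $|f_t|\le\sigma$, and the claim holds at $t+1$.

Condition on the method's randomness and on $\xi_0,\dots,\xi_{t-1}$. These determine $\theta_t$ and all observations at earlier iterates, and $\vartheta_t$ is still uniform modulo $2\pi$. The loss values at $\theta_t$ reveal only $\sin\vartheta_t$. Given this value too, $\lambda_t$ is fixed, while $f_t=\pm\sigma|\cos\vartheta_t|$ with equal probabilities. By~\eqref{eq:family-gap}, the conditional standard deviation of $\lambda_t^*$ is
\[
\frac{|f_t|}{f_t^2+4\sigma}\ge\frac{|\cos\vartheta_t|}5 .
\]
Hence $\mathbb E\,g_t(\lambda_t)\ge2\sigma\,\mathbb E[\cos^2\vartheta_t]/25=\sigma/25=1/(2500T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eupmu}}

For the upper bound, we treat~\eqref{eq:eupmu} as an inexact projected gradient step on a smooth function. For the lower bound, we show that a large dual step oscillates and a small one lags.

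\begin{proof}[Proof of part (a)]
We have $L_t'(\lambda_t)=\nabla\ell_r(\theta_t)\cdot d_t+\varepsilon_t$. Smoothness of $\ell_r$ gives
\[
D\,|\delta_t-L_t'(\lambda_t)|\le\tfrac12DG\alpha_tM^2\le\nu_t/2,
\]
with $\nu_t$ as in~\eqref{eq:lipdrift}. Since $0\le L_t''\le L^2\le1/\beta$, every $\lambda\in[0,D]$ satisfies
\begin{align*}
L_t(\lambda_{t+1})-L_t(\lambda)&\le\delta_t(\lambda_{t+1}-\lambda)+\frac{(\lambda_{t+1}-\lambda_t)^2}{2\beta}+\frac{\nu_t}2\\
&\le\frac{(\lambda-\lambda_t)^2-(\lambda-\lambda_{t+1})^2}{2\beta}+\frac{\nu_t}2 .
\end{align*}
The second line uses the projection inequality $\beta\delta_t(\lambda_{t+1}-\lambda)\le(\lambda_t-\lambda_{t+1})(\lambda_{t+1}-\lambda)$. Replacing $L_t$ by $L_{t+1}$ on the left costs at most $2\nu_t$.

Let $J=\lceil\sqrt T\rceil$. Split $\{1,\dots,T-1\}$ into at most $J$ blocks of at most $J$ consecutive indices. On a block $I$ with first index $i$, take $\lambda=\lambda_i^*$. By~\eqref{eq:lipdrift}, $g_j(\lambda)\le2\sum_{t\in I}\nu_t$ for $j\in I$. Within a block, the squared distances telescope to at most $D^2/(2\beta)$. Therefore
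\[
R_T\le g_0(0)+\frac{JD^2}{2\beta}+\Bigl(2J+\frac52\Bigr)\sum_{t<T}\nu_t,
\]
where $\varepsilon_T=\varepsilon_{T-1}$. It remains to note that $g_0(0)\le L^2/2$ and $2J+\frac52\le5J$.
\end{proof}

\begin{proof}[Proof of part (b)]
Suppose first that $\beta\ge2$. Take $\ell_u(x)=-x/2$ and $\ell_r(x)=x$. Then $L_t(\lambda)=\frac12(\lambda-\frac12)^2$ and $\delta_t=\lambda_t-\frac12$. The weight alternates between $0$ and $1$, so $R_T=T/8$.

Now let $\beta<2$. Use~\eqref{eq:family} with $\sigma=1/(40\sqrt T)$ and $\varphi(x)=-\sigma^2\cos(x/\sigma)$. For large $T$ we have $\sigma\le1/100$, and the problem is normalized. Here $f_t=\sigma\sin(x_t/\sigma)$ and $0.99\alpha\le x_{t+1}-x_t\le1.01\alpha$. The second coordinate of $d_t$ is at most $\sqrt\sigma$ in absolute value. Hence $|\delta_t|\le1.01\sigma+2\sigma$ and $|\lambda_{t+1}-\lambda_t|\le7\sigma$.

Consider a block of $J=\lfloor8\sigma T\rfloor$ consecutive steps. Within it, the weight changes by at most $56\sigma^2T=0.035$. For large $T$, the points $x_t$ of the block span an interval of length at least $2\pi\sigma$. In any interval of length $2\pi\sigma$, the set where $\sin(x/\sigma)\ge\frac12$ consists of at most two intervals of total length $2\pi\sigma/3$. So $f_t\ge\sigma/2$ for at least
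\[
\frac{2\pi\sigma}{3\cdot1.01\alpha}-2\ge2\sigma T\ge\frac J4
\]
steps of the block, again for large $T$. At these steps $\lambda_t^*\ge0.62$, by~\eqref{eq:family-gap}. In the same way, at least $J/4$ steps have $f_t\le-\sigma/2$ and $\lambda_t^*\le0.375$.

The first weight of the block is either at most $\frac12$ or greater than $\frac12$. In each case, all steps of one of the two groups satisfy $|\lambda_t-\lambda_t^*|\ge0.12-0.035\ge1/12$. At those steps $g_t(\lambda_t)\ge\sigma/72$. For large $T$, disjoint full blocks cover at least $T/2$ steps. Thus $R_T\ge(T/8)(\sigma/72)=\sqrt T/23040$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eupmu-pareto}}

We show that EUPMU is gradient descent on a penalty function with a moving threshold. Let $\rho=\beta/\alpha$ and
\[
h(z)=\max_{\lambda\in[0,D]}\Bigl(\lambda z-\frac{\lambda^2}{2\rho}\Bigr).
\]
The function $h$ is convex and nondecreasing. It satisfies
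\[
h'(z)=\Pi_{[0,D]}(\rho z),\qquad h(z)=\frac{h'(z)^2}{2\rho}+D\,(z-D/\rho)_+ .
\]
Define
\[
c_t=\ell_r(\theta_t)-\lambda_t/\rho,\qquad\Phi_t=\ell_u+h(\ell_r-c_t),\qquad\mathcal E_t=\Phi_t(\theta_t)=\ell_u(\theta_t)+\frac{\lambda_t^2}{2\rho}.
\]
Then $\nabla\Phi_t(\theta_t)=d_t$. Moreover, $\Phi_t$ is smooth with constant $H+\rho L^2\le1/\alpha$.

\begin{lemma}\label{lem:penalty}
There are numbers $o_t\ge0$ such that
\[
c_{t+1}\le c_t+\alpha\varepsilon_t+o_t,\qquad\mathcal E_{t+1}+Do_t\le\Phi_t(\theta_{t+1})\le\mathcal E_t-\frac\alpha2\|d_t\|^2 .
\]
\end{lemma}
\begin{proof}
Put $z=\ell_r(\theta_{t+1})-c_t-\alpha\varepsilon_t$ and $o_t=(z-D/\rho)_+$. Then $\rho z=\lambda_t-\beta\delta_t$, so $\lambda_{t+1}=h'(z)$. Hence
\[
c_{t+1}-c_t-\alpha\varepsilon_t=z-h'(z)/\rho\le o_t .
\]
Since $h$ is nondecreasing, $\Phi_t(\theta_{t+1})\ge\ell_u(\theta_{t+1})+h(z)=\mathcal E_{t+1}+Do_t$. The last inequality of the lemma is the descent inequality for $\Phi_t$.
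\end{proof}

\begin{proof}[Proof of part (a)]
We have $\mathcal E_0=\ell_u(\theta_0)$ and $\mathcal E_T\ge\inf\ell_u$. Summing Lemma~\ref{lem:penalty} gives
\[
\frac\alpha2\sum_{t<T}\|d_t\|^2+D\sum_{t<T}o_t\le\Delta_u .
\]
This proves the stationarity bound. Since $c_0=\ell_r(\theta_0)$, it also gives $c_t\le\ell_r(\theta_0)+\alpha\sum_{i<t}\varepsilon_i+\Delta_u/D$. Finally, $\ell_r(\theta_t)\le c_t+D/\rho$.
\end{proof}

\begin{proof}[Proof of part (b)]
Each $\Phi_t$ is now convex. Fix $\theta\in\mathcal B$. Convexity and Lemma~\ref{lem:penalty} give
\[
\Phi_t(\theta_{t+1})-\Phi_t(\theta)\le d_t\cdot(\theta_t-\theta)-\frac\alpha2\|d_t\|^2=\frac{\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2}{2\alpha}.
\]
Iterating Lemma~\ref{lem:penalty} and using $0\le h'\le D$, we also have
\[
\Phi_t(\theta_{t+1})\ge\mathcal E_T+D\sum_{i=t}^{T-1}o_i,\qquad
\Phi_t(\theta)\le\Phi_T(\theta)+D\sum_{i=t}^{T-1}(\alpha\varepsilon_i+o_i).
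\]
The terms $o_i$ cancel in the difference. Averaging over $t<T$ yields
\[
\Phi_T(\theta_T)-\Phi_T(\theta)\le\eta .
\]
If $\ell_r(\theta)\le\ell_r(\theta_T)$, the left side is at least $\ell_u(\theta_T)-\ell_u(\theta)$, because $h$ is nondecreasing. This proves the first claim.

For any $\theta\in\mathcal B$, the mean value theorem for $h$ shows that the left side equals $F_\lambda(\theta_T)-F_\lambda(\theta)$ for some $\lambda\in[0,D]$. Thus
\[
\max_{\theta\in\mathcal B}\ \min_{\lambda\in[0,D]}\bigl(F_\lambda(\theta_T)-F_\lambda(\theta)\bigr)\le\eta .
\]
The function in parentheses is continuous, concave in $\theta$ and affine in $\lambda$, and both sets are compact and convex. By the minimax theorem~\cite{sion1958}, the maximum and the minimum may be exchanged. This proves the second claim.
\end{proof}

\section{Limitations}

Like the theory of~\cite{zhou2025}, our results assume exact losses and gradients. They do not cover minibatch noise, and we report no experiments. LIS needs an upper bound on $G$ and the schedules in advance, and we assume that its low-dimensional subproblems are solved exactly.

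The numerical constants for LIS are very large, and the step-size threshold of Option~II is correspondingly very small. Theorem~\ref{thm:main} therefore settles the rate but does not supply practical parameters. We do not claim that the factor $m^4$ is optimal. For $m>1$, the utility guarantee controls the weighted loss $p\cdot\ell_r$ and not each retaining loss separately.

The convex last-iterate bound is proved only for EUPMU. Theorem~\ref{thm:eupmu}(b) concerns dual steps that are constant during the run, although they may depend on $T$. Theorem~\ref{thm:lower} does not cover methods that evaluate the losses away from the iterates.

\end{document}
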